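# Model Counting in Multi-Agent Epistemic Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Model counting is a standard query in propositional knowledge compilation, but it is missing from the compilation map of the epistemic logic $\mathsf K_n$, where a satisfiable formula has infinitely many models. In this paper, we count models up to indistinguishability by formulas of bounded depth over a finite vocabulary. These counts are finite, but grow as a tower of exponentials. For a fixed number of agents and a depth bound in unary, we show that deciding which of two formulas has more models is PSPACE-complete, and so no harder than satisfiability. Once the vocabulary contains logarithmically many unused variables, the answer depends on neither the vocabulary nor the depth bound. It is then given by a canonical probability with infinitesimal values. Comparing these probabilities is complete for $\mathrm{PP}^{\mathrm{PP}}$ under Turing reductions at modal depth one, and lies in the counting hierarchy at every fixed depth. At unbounded depth it stays PSPACE-complete on the normal forms SDNF, SCNF and CDNF. We then define a canonical normal form of at most single-exponential size on which counting, entailment, negation and bounded conjunction are tractable, although forgetting is not. Finally, we adapt the counting results and the normal form to $\mathsf{K45}_n$.

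## 1 Introduction

Entailment orders knowledge bases only partially. To say which of two incomparable knowledge bases leaves more possibilities open, one counts their models. In propositional logic this query is part of the knowledge compilation map (Darwiche and Marquis 2002).

Fang, Wang, Wang and Wen (2018) built such a map for $\mathsf K_n$. It compares their separability-based forms SDNF and SCNF with cover disjunctive normal form, CDNF (ten Cate et al. 2006), and prime implicate normal form, PINF (Bienvenu 2008). They leave counting out because formulas have infinitely many models. We ask whether this query can be restored: *can one define, and decide, which of two epistemic formulas has more models?*

The natural repair is to identify models that agree on all formulas of depth at most $d$ over a finite set $Q$ of variables. Two difficulties remain. The answer may depend on $Q$ and $d$, and the numbers are too large to write down. With one agent and one variable, the numbers of classes for $d=0,1,2,3$ are $2$, $8$, $512$ and $2^{513}$.

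Earlier work treats settings in which such towers do not arise. The closest is that of Papai, Kautz and Štefankovič (2013). They count non-equivalent models in single-agent K45, KD45 and S5, where depth one suffices, in exponential time. Ghosh and Schwarzentruber (2026) count tree models of bounded branching for a modal logic with counting, and place that problem in #PSPACE. We know of no earlier elementary algorithm for comparing numbers of non-equivalent models at unbounded depth.

Our contributions, all for a fixed number of agents, are the following.

1. We define a probability $\mu$ on formulas, with infinitesimal values, that orders formulas as their counts do whenever $Q$ has logarithmically many unused variables (Section 3).

2. We prove that comparing values of $\mu$ is PSPACE-complete, and so is comparing exact counts with $d$ in unary. At depth one, comparing values of $\mu$ is Turing-complete for $\mathrm{PP}^{\mathrm{PP}}$. At each larger fixed depth we give upper and lower bounds in the counting hierarchy, which do not meet. The lower bounds also hold for SDNF, SCNF and CDNF (Section 4).

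3. We introduce box polynomial diagrams, a canonical and single-exponential normal form. It supports counting, entailment, negation and bounded conjunction in polytime, but not forgetting (Sections 5 and 6).

4. We adapt these results to $\mathsf{K45}_n$ (Section 7).

## 2 The multi-agent modal logic $\mathsf K_n$

**Syntax and semantics.** We fix a set $\mathcal A=\{1,\dots,n\}$ of agents, $n\ge1$, and variables $p_1<p_2<\cdots$. Formulas are built from $\top$ and variables by $\neg$, $\wedge$ and $\Box_i$. They are interpreted in pointed Kripke models, with $R_i(w)$ the set of $i$-successors of a world $w$. We write $|\phi|$ for the size of $\phi$, $\delta(\phi)$ for its modal depth, and $[\phi]$ for its truth value in $\{0,1\}$. An unindexed $\Box$ is $\Box_1$. For propositional $\alpha$, $\Pr(\alpha)$ is the proportion of valuations satisfying $\alpha$.

**Definition 2.1.** For a finite set $Q$ of variables, the sets of *$d$-types* are
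$$T_0=2^Q,\qquad T_{d+1}=2^Q\times(2^{T_d})^n .$$
The $0$-type of a world is its valuation on $Q$. Its $(d+1)$-type consists of that valuation and, for each $i$, the set of $d$-types of its $i$-successors.

Every type is realized in a finite tree, and two pointed models have the same $d$-type iff they agree on all formulas over $Q$ of depth at most $d$ (Fine 1975). We call $(Q,d)$ *admissible* for $\phi$ if $Q$ contains the variables of $\phi$ and $d\ge\delta(\phi)$. Then $\#_{Q,d}(\phi)$ is the number of $d$-types satisfying $\phi$.

**Normal forms.** A formula is in SDNF if it is a disjunction of terms
$$\tau\wedge\bigwedge_{i\in\mathcal B}\Big(\Box_i\beta_i\wedge\bigwedge_j\Diamond_i\gamma_{ij}\Big),$$
where $\tau$ is a propositional term, $\mathcal B\subseteq\mathcal A$, all $\beta_i,\gamma_{ij}$ are in SDNF, and $\gamma_{ij}\models\beta_i$. SCNF is the dual form. Fang et al. also allow other propositional languages in place of terms and clauses. Our hardness results carry over whenever terms and clauses translate into that language in polytime.

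A formula is in CDNF if it is a disjunction of formulas $\tau\wedge\bigwedge_{i\in\mathcal B}\nabla_i\Phi_i$, with $\tau$ a satisfiable term and each $\Phi_i$ a set of CDNF formulas. Here $\nabla_i\Phi$ means $\Box_i\bigvee\Phi\wedge\bigwedge_{\phi\in\Phi}\Diamond_i\phi$, and counts as a primitive connective. A PINF formula is an irredundant conjunction of all its prime implicates. These are clauses of propositional and modal literals, whose modal arguments are again in PINF; see Bienvenu (2008).

**Queries and transformations.** A language satisfies **CO**, **VA**, **SE** or **EQ** if satisfiability, validity, entailment or equivalence of its members is decidable in polytime. It satisfies **¬C**, **∧BC**, **∨BC**, **∧C** or **∨C** if it is closed in polytime under negation, binary conjunction, binary disjunction, arbitrary conjunction or arbitrary disjunction. **CD** is polytime replacement of variables by constants at all depths. **FO** is polytime forgetting of a set of variables, and **SFO** of one variable. Forgetting $p$ in $\phi$ yields a $p$-free formula with the same $p$-free consequences as $\phi$.

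**Counting classes.** The counting hierarchy consists of $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$. For an oracle $A$, $\mathrm{GapP}^A$ is the class of differences of $\#\mathrm P^A$ functions. It is closed under products and under sums over all strings of a polynomial length. Its members are computable in polytime with a $\mathrm{PP}^A$ oracle (Fenner, Fortnow and Kurtz 1994).

## 3 Stable counts

In this section, we remove the dependence on $Q$ and $d$. We start from an inclusion–exclusion identity of the kind that Papai et al. use at depth one.

Let $\Box_{i_1}\theta_1,\dots,\Box_{i_m}\theta_m$ be the *top-level* box occurrences of $\phi$, those in the scope of no other box. For $I\subseteq\{1,\dots,m\}$, let $\phi^I$ be the propositional formula obtained by replacing the $k$-th of them by $\top$ if $k\in I$, and by $\bot$ otherwise. For $J\subseteq\{1,\dots,m\}$, put
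$$\theta_{J,i}=\bigwedge\{\theta_k: k\in J,\ i_k=i\}.$$
Note that $|\neg\theta_{J,i}|\le\max(|\phi|,2)$.

**Lemma 3.1.** *For every formula $\phi$,*
$$[\phi]=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,[\phi^I]\prod_{i}[\Box_i\theta_{J,i}].$$
*If $(Q,d)$ is admissible and $d\ge1$, then*
$$\#_{Q,d}(\phi)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\#_{Q,0}(\phi^I)\;2^{\sum_i\#_{Q,d-1}(\theta_{J,i})},\tag{1}$$
$$\frac{\#_{Q,d}(\phi)}{|T_d|}=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Pr(\phi^I)\;2^{-\sum_i\#_{Q,d-1}(\neg\theta_{J,i})}.\tag{2}$$

*Proof.* Splitting on the truth values of the top-level boxes gives
$$[\phi]=\sum_I[\phi^I]\prod_{k\in I}[\Box_{i_k}\theta_k]\prod_{k\notin I}\big(1-[\Box_{i_k}\theta_k]\big).$$
Multiply out and merge the boxes of each agent. A type $(x,X_1,\dots,X_n)$ satisfies $\phi^I\wedge\bigwedge_i\Box_i\theta_{J,i}$ iff $x\models\phi^I$ and each $X_i$ consists of types satisfying $\theta_{J,i}$. This gives (1). Dividing by $|T_d|=2^{|Q|+n|T_{d-1}|}$ gives (2). ∎

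We now replace the base $1/2$ in (2) by an infinitesimal $\varepsilon$. Let $\mathbb H_0=\mathbb Q$. Let $\mathbb H_{j+1}$ be the vector space of finite formal sums $\sum_a c_a\varepsilon^a$ with $a\in\mathbb H_j$ and $c_a\in\mathbb Q$. A nonzero sum has the sign of its nonzero coefficient with the *least* exponent. Identifying $c$ with $c\varepsilon^0$ gives order-preserving inclusions $\mathbb H_0\subseteq\mathbb H_1\subseteq\cdots$, whose union we call $\mathbb H$. Its members are surreal numbers in Conway's (1976) normal form, with $\varepsilon^a=\omega^{-a}$, but we use only the definition just given.

**Definition 3.1.** The *stable count* $\mu(\phi)\in\mathbb H$ is $\Pr(\phi)$ if $\phi$ is propositional, and otherwise
$$\mu(\phi)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Pr(\phi^I)\;\varepsilon^{\sum_i\mu(\neg\theta_{J,i})}.\tag{3}$$

The recursion is on depth. Equation (3) also holds for propositional $\phi$. Agents that do not occur in $\phi$ contribute $\mu(\neg\top)=0$, so they do not affect $\mu(\phi)$.

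**Theorem 3.1.** *Let $\phi_1,\dots,\phi_k$ be formulas over $Q_0$ of size at most $s$, where $s\ge2$. Let $z_1,\dots,z_k\in\{1,-1\}$ and $K\ge\max(k,2n)$. Suppose that $Q\supseteq Q_0$ and*
$$2^{|Q\setminus Q_0|}\ge|Q_0|+2s+\log_2K .$$
*Then for every $d\ge\max_l\delta(\phi_l)$, the sums $\sum_lz_l\#_{Q,d}(\phi_l)$ and $\sum_lz_l\mu(\phi_l)$ have the same sign.*

*Proof.* Fix $Q_0,Q,s,K$ and put $r=|Q\setminus Q_0|$. We use induction on $d$, for all lists at once. For $d=0$, we have $\#_{Q,0}=2^{|Q|}\mu$.

Let $d\ge1$. By (2) and (3), we must compare the signs of
$$\sum_uc_u2^{-g_u}\qquad\text{and}\qquad\sum_uc_u\varepsilon^{e_u}.$$
Here $u=(l,I,J)$ ranges over at most $K3^s$ indices. Each $c_u$ is an integer multiple of $2^{-|Q_0|}$ with $|c_u|\le1$. The exponents $g_u$ and $e_u$ are the sums of $\#_{Q,d-1}$ and of $\mu$ over the same $n$ formulas, each of size at most $s$.

By the induction hypothesis for $2n$ formulas, $g_u-g_v$ and $e_u-e_v$ have the same sign. So both kinds of exponent divide the indices into the same classes, in the same order. Moreover, every $g_u$ is divisible by $2^r$, because the values of $Q\setminus Q_0$ at the actual world can be changed freely.

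If the coefficients sum to zero in every class, both sums vanish. Otherwise, take the class of least exponent $g$ whose total coefficient $c$ is nonzero. The second sum has the sign of $c$. In the first sum, this class contributes at least $2^{-|Q_0|-g}$ in absolute value. All later classes together contribute at most $K3^s2^{-g-2^r}<2^{-|Q_0|-g}$. So the first sum also has the sign of $c$. ∎

For two formulas, $\log_2(4s+\log_2 2n)$ unused variables are therefore enough.

**Proposition 3.1.** *The stable count has the following properties.*

1. *Every integer linear identity among counts that holds for all admissible $(Q,d)$ also holds for $\mu$. In particular, $\mu$ respects equivalence, is additive on exclusive formulas, and satisfies $\mu(\neg\phi)=1-\mu(\phi)$.*
2. *$\mu(\phi)\ge0$, with equality iff $\phi$ is unsatisfiable.*
3. *If $p$ does not occur in $\phi$, then $\mu(p\wedge\phi)=\mu(\phi)/2$.*
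4. *For propositional $\alpha$, $\ \mu(\alpha\wedge\bigwedge_i\Box_i\beta_i)=\Pr(\alpha)\,\varepsilon^{\sum_i(1-\mu(\beta_i))}$.*

*Proof.* Items 1 and 2 follow from Theorem 3.1 with $Q$ large, repeating formulas to obtain integer coefficients. Item 3 is a case of item 1. For item 4, only $I=J=\{1,\dots,n\}$ contributes to (3). ∎

**Example 1.** We have $\mu(\Box p)=\varepsilon^{1/2}$, $\ \mu(\Box p\vee\Box\neg p)=2\varepsilon^{1/2}-\varepsilon$ and $\mu(\Box_1\Box_2p)=\varepsilon^{1-\varepsilon^{1/2}}$.

Unused variables are needed in Theorem 3.1. Take $n=1$, $\phi=p\wedge\Box\Box\bot$ and $\psi=\Box(p\wedge\Box\bot)$. For $Q=\{p\}$ and $d=2$, both formulas have count $4$. However, $\mu(\phi)=\frac12\varepsilon^{1-\varepsilon}>\varepsilon^{1-\varepsilon/2}=\mu(\psi)$.

We represent members of $\mathbb H$ by *tables*. The first entry of a table is $0$. Each later entry is a sum $\sum c_a\varepsilon^a$ whose exponents point to earlier entries. Comparing two entries needs only comparisons among their exponents, so dynamic programming compares all entries in polytime.

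**Definition 3.2.** *Count comparison* is the problem of deciding whether $\mu(\phi)>\mu(\psi)$. *Exact comparison* is the problem of deciding whether $\#_{Q,d}(\phi)>\#_{Q,d}(\psi)$, given also an admissible $(Q,d)$ with $d$ in unary. A language satisfies **CC** if count comparison is polytime on it. It satisfies **CT** if a table for $\mu(\phi)$ is computable in polytime for its members $\phi$.

Thus **CT** implies **CC**. By Theorem 3.1, count comparison reduces to exact comparison.

## 4 Complexity of count comparison

We treat unbounded depth first, then fixed depth, and then the existing normal forms. The first lemma is the principle behind comparison in power circuits (Myasnikov, Ushakov and Won 2012). Our use of it is a space-bounded counterpart of the parallel algorithm of Mattes and Weiß (2021).

**Lemma 4.1.** *Let $F=\sum_{u\in U}c_u2^{g_u}$, with $c_u\in\mathbb Z$, $g_u\in\mathbb N$ and $\sum_u|c_u|<2^L$. Suppose that we can query each $c_u$, and the sign of $g_u-g_v-t$ for $0\le t\le L$. Then the sign of $F$ is computable in time polynomial in $|U|+L$ and space polynomial in $\log|U|+L$.*

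*Proof.* Scan the distinct exponents in decreasing order, storing an exponent as one of its indices. At exponent $g$, maintain
$$a=\sum_{g_u\ge g}c_u2^{g_u-g}.$$
If $g$ is the last exponent, return the sign of $a$. Otherwise let $g'$ be the next one, so that $|F-a2^g|<2^{L+g'}$.

If $|a|\ge2^L$, or if $a\ne0$ and $g-g'\ge L$, return the sign of $a$. In the remaining cases, either $a=0$ or the gap $g-g'$ is below $L$ and can be found by queries. Replace $a$ by $a2^{g-g'}+\sum_{g_u=g'}c_u$ and continue. Throughout, $|a|<2^{2L+1}$. ∎

**Theorem 4.1.** *Exact comparison and count comparison are PSPACE-complete.*

*Proof.* Satisfiability in $\mathsf K_1$ is PSPACE-hard (Ladner 1977), and $\phi$ is satisfiable iff $\mu(\phi)>\mu(\bot)$. It remains to put exact comparison in PSPACE.

Let $s\ge2$ bound the sizes of the inputs, and put $L=|Q|+2s+n+1$. We compute the sign of any expression
$$\sum_{l=1}^kz_l\#_{Q,j}(\phi_l)-t\qquad(k\le2n,\ z_l=\pm1,\ |\phi_l|\le s,\ \delta(\phi_l)\le j,\ 0\le t\le L)\tag{4}$$
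by recursion on $j\le d$. For $j=0$, enumerate the valuations.

For $j\ge1$, expand by (1) and regard $-t$ as $-t2^0$. The coefficients are computable in polynomial space, and their absolute values sum to at most $2n3^s2^{|Q|}+L<2^L$. Apply Lemma 4.1. Every exponent is a sum of at most $n$ counts at level $j-1$, so every query has the form (4) with $j-1$. The recursion has depth $d$ and uses polynomial space at each level. ∎

At fixed depth we can avoid scanning exponentially many terms. We use a weighted version of the rank-halving search of Hirsch and Volkovich (2025), with weights that hide the terms that cancel.

**Theorem 4.2.** *For each fixed $\delta$, count comparison for formulas of depth at most $\delta$ is in $\mathrm P^{\mathrm C_{\delta+1}\mathrm P}$.*

*Proof.* Let $A_\delta$ be the problem of finding the sign of $\sum_{l\le k}z_l\mu(\phi_l)$, where $k\le2n$, $z_l=\pm1$ and $\delta(\phi_l)\le\delta$. We prove the bound for $A_\delta$ by induction. The problem $A_0$ asks for the sign of a GapP function.

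Let $\delta\ge1$ and $A=A_{\delta-1}$. Expand by (3), writing each $\Pr(\phi_l^I)$ as an average over valuations of all the input variables. Up to a positive factor, the sum becomes
$$\sum_{u\in\{0,1\}^m}\sigma(u)\,\varepsilon^{e(u)}.$$
Here $m$ is polynomial, $\sigma(u)\in\{-1,0,1\}$ is polytime computable, and comparing $e(u)$ with $e(v)$ is a query to $A$. Strings that encode no term receive $\sigma(u)=e(u)=0$. The following functions are in $\mathrm{GapP}^A$:
$$c(u)=\sum_{e(v)=e(u)}\sigma(v),\qquad w(u)=c(u)^2,\qquad W(u)=\sum_{e(v)<e(u)}w(v).$$

If a $\mathrm{GapP}^A$ function has a positive sum over $\{0,1\}^m$, a $\mathrm{PP}^A$ oracle lets us find an argument where it is positive. We fix bits one at a time, keeping the remaining sum positive.

If $\sum_uw(u)=0$, the answer is zero. Otherwise, find $u$ with $w(u)>0$. Suppose that $W(u)>0$, and let $B=\{v:e(v)<e(u)\}$. Then
$$\sum_{v\in B}w(v)\big(W(u)-2W(v)\big)=\sum_{\substack{v,v'\in B\\ e(v)=e(v')}}w(v)w(v')>0 .$$
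So we can find $v$ with $w(v)>0$ and $W(v)<W(u)/2$. Replace $u$ by $v$ and repeat.

Since $W\le2^{3m}$, we reach $W(u)=0$ within $3m+1$ rounds. Then $e(u)$ is the least exponent with nonzero total coefficient, and the answer is the sign of $c(u)$. Finally, the induction hypothesis gives $\mathrm{PP}^A\subseteq\mathrm C_{\delta+1}\mathrm P$. ∎

For the lower bound, let $\mathcal E_0=\mathrm{PP}^{\mathrm{PP}}$. Let $\mathcal E_{j+1}$ consist of the languages
$$\{a:\ ab\notin L'\text{ for some }b\text{ of length }\ell(|a|)\},$$
where $L'\in\mathcal E_j$ and $\ell$ is a polynomial. For $j\ge1$, this is the class $\Sigma_j^p$ relative to $\mathrm{PP}^{\mathrm{PP}}$ (Torán 1991). The proof below uses only the definition.

**Theorem 4.3.** *For each $\delta\ge1$, count comparison for single-agent formulas of depth at most $\delta$ is $\mathcal E_{\delta-1}$-hard under many-one reductions.*

*Proof.* Let $y$ be a tuple of $k$ variables. For $a\in\{0,1\}^k$, let $\tau_a$ be the term saying $y=a$, and put $\mu(\psi\mid a)=2^k\mu(\tau_a\wedge\psi)$. We prove the following by induction on $j$.

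*Claim.* For every $L\in\mathcal E_j$, one can compute in time polynomial in $k$ formulas $\psi,\chi$ of depth at most $j+1$ such that, for all $a\in\{0,1\}^k$,
$$\mu(\psi\mid a)>\mu(\chi)\ \text{ if }a\in L,\qquad\mu(\psi\mid a)<\mu(\chi)\ \text{ if }a\notin L.$$

The theorem follows by comparing $\tau_a\wedge\psi$ with the conjunction of $\chi$ and $k$ fresh variables.

Both cases of the induction use one construction. Let $z$ be a tuple of $\ell$ further variables, put $\lambda=2^{-k-\ell}$, and define
$$\mathrm{Up}(\gamma)=\Box\gamma\wedge\bigwedge_{p\in y\cup z}\big((p\to\Box p)\wedge(\neg p\to\Box\neg p)\big).$$
We have $\tau_{ab}\wedge\mathrm{Up}(\gamma)\equiv\tau_{ab}\wedge\Box(\tau_{ab}\wedge\gamma)$. So Proposition 3.1 gives
$$\mu(\mathrm{Up}(\gamma)\mid a)=2^{-\ell}\sum_{b\in\{0,1\}^\ell}\varepsilon^{\,1-\lambda\mu(\gamma\mid ab)}.\tag{5}$$

*Base case.* Take a majority machine for $L$ with an oracle for a $\#\mathrm P$ function. We may assume that it tosses exactly $r$ coins and never ties, and that the number and length of its oracle answers depend only on $k$. Let $b$ list the coins and proposed oracle answers.

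Run the machine on this list. Let $h(a,b)$ be the sum of the squared errors in the answers, plus $1$ if the run rejects. Then $h$ is a nonnegative GapP function. The number $N(a)$ of its zeros $b$ is the number of accepting coin sequences. Hence $N(a)>2^{r-1}$ if $a\in L$, and $N(a)<2^{r-1}$ otherwise.

Write $h=f_1-f_2$, where $f_1$ and $f_2$ count witnesses of a common length $m$. Then $2^m-h=(2^m-f_1)+f_2$ counts witnesses of length $m+1$. Introduce a variable for each gate of a circuit checking these witnesses. This gives a propositional formula $\gamma$ over $y,z$ and $t>m$ further variables, in which $ab$ has exactly $2^m-h(a,b)$ satisfying extensions. Thus
$$\mu(\gamma\mid ab)=\kappa-2^{-t}h(a,b),\qquad\kappa=2^{m-t}.$$
Put $\psi=\mathrm{Up}(\gamma)$. By (5), $\mu(\psi\mid a)$ is $2^{-\ell}N(a)\varepsilon^{1-\lambda\kappa}$ plus terms with larger exponents. Take $\chi=\tau\wedge\Box\tau'$, where the terms $\tau,\tau'$ have probabilities $2^{r-1-\ell}$ and $\lambda\kappa$. Then $\mu(\chi)=2^{r-1-\ell}\varepsilon^{1-\lambda\kappa}$, as required.

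*Inductive case.* Suppose that $a\in L$ iff $ab\notin L'$ for some $b\in\{0,1\}^\ell$. Let $\psi',\chi'$ satisfy the claim for $L'$ and length $k+\ell$. Put
$$\psi=\mathrm{Up}(\neg\psi'),\qquad\chi=\Box(\tau\wedge\neg\chi'),$$
where $\tau$ is a conjunction of $k+\ell$ fresh variables. Then $\mu(\chi)=\varepsilon^e$ with $e=1-\lambda+\lambda\mu(\chi')$.

The exponent of $b$ in (5) is $1-\lambda+\lambda\mu(\psi'\mid ab)$. It is below $e$ if $ab\notin L'$, and above $e$ otherwise. All coefficients in (5) are positive. So the sum exceeds $\varepsilon^e$ if $a\in L$, and is less than $\varepsilon^e$ otherwise. ∎

By Theorems 4.2 and 4.3, the depth-one problem is Turing-complete for $\mathrm{PP}^{\mathrm{PP}}$. In contrast, satisfiability in $\mathsf K_n$ is in NP at every fixed depth (Halpern 1995). We next show that three of the existing normal forms retain all this hardness.

**Proposition 4.1.** *The lower bounds of Theorems 4.1 and 4.3 hold when both formulas are in SCNF, when both are in SDNF, and when both are in CDNF.*

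*Proof.* The hard instances use one agent, and absent agents do not affect $\mu$. So assume $n=1$. Let $\phi,\psi$ have depth at most $\delta$. Take a set $Y$ of fresh variables $q_\chi$, one for each subformula $\chi$ of $\phi$ or $\psi$.

For $j\le\delta$, let $D_j$ be the following conjunction of clauses. For each $\chi$ of depth above $j$, it contains $\neg q_\chi$. For each subformula of depth at most $j$, it contains clauses expressing the appropriate one of
$$q_\top,\qquad q_p\leftrightarrow p,\qquad q_{\neg\chi}\leftrightarrow\neg q_\chi,\qquad q_{\chi\wedge\chi'}\leftrightarrow q_\chi\wedge q_{\chi'},$$
$$(\neg q_{\Box\chi}\vee\Box q_\chi)\wedge(q_{\Box\chi}\vee\Diamond\neg q_\chi).$$
Put $\Delta_0=D_0$ and $\Delta_j=D_j\wedge\Box\Delta_{j-1}$.

Let $Q$ contain the original variables and be disjoint from $Y$. We claim that erasing $Y$ is a bijection from the $j$-types over $Q\cup Y$ satisfying $\Delta_j$ onto all $j$-types over $Q$. We also claim that these types satisfy $q_\chi\leftrightarrow\chi$ whenever $\delta(\chi)\le j$. Both claims follow by induction on $j$: the successor sets correspond bijectively, and $D_j$ then determines the values of $Y$ at the actual world. Hence
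$$\#_{Q\cup Y,\delta}(q_\phi\wedge\Delta_\delta)=\#_{Q,\delta}(\phi),$$
and likewise for $\psi$. By Theorem 3.1 with $Q$ large, the translation preserves count comparison.

Every clause has at most one modal literal. Adding the vacuous disjunct $\Diamond\bot$ to clauses with a box puts the formulas in SCNF. Negating both formulas and exchanging them gives an SDNF instance. Up to a conjunct $\Box\top$, its terms have the forms $\tau$, $\tau\wedge\Diamond\gamma$ and $\tau\wedge\Box q$. To obtain CDNF, drop unsatisfiable propositional terms, and recursively replace the last two forms by
$$\tau\wedge\nabla\{\gamma,\top\}\qquad\text{and}\qquad(\tau\wedge\nabla\{q\})\vee(\tau\wedge\nabla\emptyset).$$
All steps take polytime and keep the depth at most $\delta$. ∎

## 5 Box polynomial diagrams

In this section, we turn Lemma 3.1 into a normal form and study its expressiveness and succinctness. The form combines Bryant's (1986) ordered decision diagrams with polynomials in boxes. Such polynomials modulo 2 occur in Foret's (1992) rewrite systems for modal logics; integer coefficients are what permit counting. Niveau and Zanuttini (2016) study different diagrams for single-agent S5.

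**Definition 5.1.** A *diagram* is a rooted directed acyclic graph with two kinds of nodes.

- A *decision node* $(p,v_0,v_1)$ denotes $[\neg p][v_0]+[p][v_1]$. A child that is itself a decision node must have a variable later than $p$.
- A *polynomial node* is a sum of monomials $\prod_{i\in\mathcal B}\Box_iv_i$ with integer coefficients in binary, where $\mathcal B\subseteq\mathcal A$ and the $v_i$ are nodes. It denotes the corresponding combination of the functions $\prod_{i\in\mathcal B}[\Box_iv_i]$. The empty monomial is $1$ and the empty sum is $0$.

Every node must denote a $\{0,1\}$-valued function, and so represents a formula.

A *box polynomial diagram* (BPD) is a diagram that is *reduced*. This means that no two nodes have the same description, no decision node has equal children, and no polynomial has a zero coefficient, a repeated monomial or a factor $\Box_i1$.

Any diagram can be reduced in polytime. Working bottom-up, we delete factors $\Box_i1$, collect like monomials, drop zero terms, bypass redundant decisions and merge identical nodes. Unreachable nodes are discarded. A BPD without boxes is a reduced OBDD.

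**Example 2.** If $v,v'$ are the OBDDs of $p,\neg p$, then the BPD of $\Box p\vee\Box\neg p$ has the root $\Box v+\Box v'-\Box0$.

To prove canonicity, we need a lemma.

**Lemma 5.1.** *Let $(\beta_{k,1},\dots,\beta_{k,n})$, for $1\le k\le m$, be tuples of formulas, no two of them componentwise equivalent. Then the functions $\prod_i[\Box_i\beta_{k,i}]$ are linearly independent.*

*Proof.* Choose an admissible $(Q,d)$, and let $B_{k,i}\subseteq T_d$ be the set defined by $\beta_{k,i}$. Consider a combination with coefficients $c_k$, not all zero. Among the $k$ with $c_k\ne0$, choose one whose tuple of sets is maximal under componentwise inclusion. At a type with successor sets $B_{k,1},\dots,B_{k,n}$, the combination has value $c_k$. ∎

**Proposition 5.1.** *Distinct nodes of a reduced diagram denote distinct functions. Equivalent BPDs are isomorphic.*

*Proof.* Allow several roots, and add the node $1$ if it is absent. View nodes as functions of a type $(x,X_1,\dots,X_n)$. We show that equivalent nodes coincide, by induction on the larger of their heights.

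A polynomial node does not depend on $x$. A decision node on $p$ does not depend on the coordinates of $x$ before $p$. It does depend on $p$, since its children are inequivalent by induction. So equivalent nodes are either both polynomial nodes or both decision nodes on the same variable.

In the second case, their corresponding children are equivalent, and hence equal. In the first case, read missing factors as $\Box_i1$. By induction, different monomials have inequivalent tuples of arguments, so Lemma 5.1 makes the two polynomials identical. In both cases the nodes have the same description.

Given two equivalent BPDs, merge their identical nodes bottom-up. The roots then coincide. ∎

**Proposition 5.2.** *The BPD of a formula $\phi$ can be computed in time $2^{O(|\phi|)}$.*

*Proof.* Consider $\phi$ and all conjunctions of arguments of box occurrences in $\phi$. There are at most $2^{|\phi|}+1$ such formulas $\chi$, each with at most $|\phi|$ top-level boxes. Process them in order of depth.

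For each $\chi$, build a complete decision tree on the variables of $\phi$. If $\chi$ is propositional, the leaves are constants. Otherwise, at the leaf for the valuation $x$, put the polynomial of Lemma 3.1 with every $\chi^I$ evaluated at $x$. Its arguments have already been processed. It is $\{0,1\}$-valued, since it evaluates $\chi$ with the actual valuation replaced by $x$. Finally, reduce the diagram. ∎

The lower bounds below use the pairwise exclusive terms $a_k$ and the formulas $\eta_m$ given by
$$a_k=\neg p_1\wedge\dots\wedge\neg p_{k-1}\wedge p_k,\qquad\eta_m=\Diamond a_1\wedge\dots\wedge\Diamond a_m .$$

**Proposition 5.3.** *BPD is incomparable in succinctness with each of SDNF, SCNF, CDNF and PINF, with propositional parts as in Section 2.*

*Proof.* The formula $\eta_m$ has size $O(m^2)$ in all four forms. For SDNF add the conjunct $\Box\top$, and for CDNF use $\nabla\{a_1,\dots,a_m,\top\}$.

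For PINF, we check that a clause $c$ entailed by $\eta_m$ is entailed by some $\Diamond a_k$. Otherwise, choose a tree model of $\Diamond a_k\wedge\neg c$ for every $k$. Merge their roots, keeping the valuation of the first. Since $\neg c$ is a conjunction of propositional and modal literals, the result satisfies $\eta_m\wedge\neg c$, a contradiction.

On the other hand,
$$[\eta_m]=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}\Big[\Box\bigwedge_{k\in J}\neg a_k\Big].\tag{6}$$
This function ignores the actual valuation, so the root of its BPD is a polynomial node. By Lemma 5.1, that node has $2^m$ monomials.

Conversely, parity of $m$ variables has an OBDD with $O(m)$ nodes. On worlds without successors, each of the four forms simplifies to a propositional DNF or CNF. For parity, these need $2^{m-1}$ terms or clauses. ∎

## 6 Queries and Transformations

We now add BPD, **CT** and **CC** to the compilation map.

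**Proposition 6.1.** *BPD satisfies* **∧BC**, **¬C**, **∨BC**, **CD**, **CO**, **VA**, **SE** *and* **EQ**.

*Proof.* For **∧BC**, add the node $1$ to both diagrams, and create a node $u\wedge v$ for each pair of nodes. If either is a decision node, branch on the earliest variable labelling $u$ or $v$, as for OBDDs. If both are polynomials, multiply them using
$$\Box_iu'\cdot\Box_iv'=\Box_i(u'\wedge v').$$
When only one monomial has a factor for $i$, supply $\Box_i1$ in the other. The sum of the heights decreases along every edge, so the result is acyclic. Each pair of monomials is multiplied once, so the result has polynomial size. Reduce it.

For **¬C**, copy every node. Copied decisions point to copies. The copy of a polynomial $f$ is $1-f$, with factors pointing to the original nodes. Reduce the diagram below the copied root. Then **∨BC** follows.

For **CD**, replace every decision on a fixed variable by the selected child, and reduce. Each node now denotes its old function with those variables overwritten at all worlds.

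Proposition 5.1 gives **EQ**, **CO** and **VA**. For **SE**, test $\phi\wedge\psi\equiv\phi$. ∎

Membership in BPD is also decidable in polytime. Working bottom-up, a polynomial node $f$ is $\{0,1\}$-valued iff $f\cdot f=f$. The product construction and Proposition 5.1 apply unchanged to an integer-valued polynomial root.

**Proposition 6.2.** *BPD satisfies* **CT** *and* **CC**. *Exact comparison of BPDs is also in polytime.*

*Proof.* The children of a decision node $v$ on $p$ ignore the actual value of $p$. Hence $2\#_{Q,d}(v)=\#_{Q,d}(v_0)+\#_{Q,d}(v_1)$. Proposition 3.1 now gives, for decision and polynomial nodes respectively,
$$\mu(v)=\frac{\mu(v_0)+\mu(v_1)}2,\qquad\mu\Big(\sum_kc_k\prod_{i\in\mathcal B_k}\Box_iv_{k,i}\Big)=\sum_kc_k\,\varepsilon^{\sum_{i\in\mathcal B_k}(1-\mu(v_{k,i}))}.$$
Build a table bottom-up, with one entry for each node and one for the exponent of each monomial. Every exponent used is $0$ or the entry of a monomial, so entries have polynomially many terms.

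The entry of a node is a weighted average of entries of polynomial nodes. The weights are multiples of $2^{-m}$, where $m$ is the number of variables. The entry of a monomial is a sum of at most $n$ terms $1-\mu(v)$. So all coefficients have polynomially many bits, which proves **CT**.

For exact comparison, let $v$ have depth at most $j$, where $j\ge1$. Then $\#_{Q,j}(v)=\sum_kc'_k2^{g_k}$, where $k$ ranges over the monomials reached from $v$ through decisions. The coefficient $c'_k$ is $c_k$ times the number of valuations of $Q$ leading to that polynomial. The exponent is $g_k=\sum_{i\in\mathcal A}\#_{Q,j-1}(v_{k,i})$, with missing arguments read as $1$.

Choose a polynomially bounded $L$ with $2n2^{|Q|}C+L<2^L$, where $C$ is the sum of the absolute values of all coefficients, including that of the node $1$. Since $n$ is fixed, there are polynomially many expressions (4) with nodes in place of formulas. Tabulate their signs for $j=0,\dots,d$, using OBDD counting for $j=0$ and Lemma 4.1 afterwards. ∎

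**Proposition 6.3.** *BPD satisfies none of* **∧C**, **∨C**, **SFO** *and* **FO**.

*Proof.* The formulas $\eta_m$ and $\neg\eta_m$ refute **∧C** and **∨C**. For **SFO**, take new variables $p,q$ and put
$$\phi_m=\bigvee_{k\le m}\big(\Diamond p\wedge\Box(p\to a_k)\wedge\Box(q\to\neg a_k)\big).$$
The disjuncts are exclusive, so
$$[\phi_m]=\sum_{k\le m}\Big(\big[\Box\big((p\to a_k)\wedge(q\to\neg a_k)\big)\big]-\big[\Box\big(\neg p\wedge(q\to\neg a_k)\big)\big]\Big).$$
Each argument has an OBDD with $O(m)$ nodes. Thus $\phi_m$ has a BPD of polynomial size.

Forgetting $p$ yields $\psi_m=\bigvee_k(\Diamond a_k\wedge\Box(q\to\neg a_k))$. Indeed, $\phi_m\models\psi_m$, and a model of the $k$-th disjunct of $\psi_m$ satisfies $\phi_m$ once $p$ is made true exactly at the $a_k$-worlds. Now
$$[\psi_m]=1-\prod_{k\le m}\big(1-[\Box\neg(a_k\wedge q)]+[\Box\neg a_k]\big).$$
The product expands into $3^m$ monomials with pairwise inequivalent arguments. By Lemma 5.1, the BPD of $\psi_m$ has at least $3^m-1$ monomials. ∎

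**Proposition 6.4.** *None of SDNF, SCNF, CDNF and PINF satisfies* **CT**. *PINF does not satisfy* **CC** *unless* $\mathrm P=\mathrm{PP}$.

*Proof.* By (6), $\mu(\eta_m)=\sum_J(-1)^{|J|}\varepsilon^{\sum_{k\in J}2^{-k}}$. This has $2^m$ distinct exponents, so every table for it has exponential size.

A monotone CNF without subsumed clauses is in PINF, and counting its models is #P-complete (Valiant 1979). For $0\le t<2^m$, the condition that the binary number $p_1\cdots p_m$ is at least $t$ has $2^m-t$ models. It also has a monotone CNF: for each digit $t_j=1$, take the clause $p_j\vee\bigvee_{l<j,\,t_l=0}p_l$. So **CC** would let us count by binary search. ∎

Table 1 collects the results. The columns **CT** and **CC** and the row BPD are proved here, and the other entries are from Fang et al. The symbol ✓ means that the property holds, ✗ that it fails, and ∘ that it fails unless $\mathrm P=\mathrm{NP}$.

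**Table 1.** Queries and transformations in $\mathsf K_n$, including counting.

| | CT | CC | CO | VA | SE | EQ | ¬C | ∧BC | ∨BC | FO |
|---|---|---|---|---|---|---|---|---|---|---|
| SDNF | ✗ | PSPACE-complete | ✓ | ∘ | ∘ | ∘ | ✗ | ✓ | ✓ | ✓ |
| SCNF | ✗ | PSPACE-complete | ∘ | ✓ | ∘ | ∘ | ✗ | ✓ | ✓ | ∘ |
| CDNF | ✗ | PSPACE-complete | ✓ | ∘ | ∘ | ∘ | ✗ | ✓ | ✓ | ✓ |
| PINF | ✗ | ∘ | ✓ | ✓ | ✓ | ✓ | ✗ | ✗ | ✓ | ✓ |
| BPD | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✗ |

In the planning framework of Fang et al., suppose that all formulas are given as BPDs. Then a sensing step, a goal test, a test for a repeated knowledge base, and the ranking of two knowledge bases by $\mu$ each take polytime. Their progression through ontic actions uses forgetting and is not covered.

## 7 Extension to $\mathsf{K45}_n$

The models of $\mathsf{K45}_n$ are those in which $R_i(w')=R_i(w)$ whenever $w'\in R_i(w)$. We now count only the types realized in such models. The successors of a world can no longer be chosen independently, so the expansion has to change.

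Call a box occurrence *outer* if all boxes above it belong to its own agent. A formula is *alternating* if no box lies directly inside a box of the same agent. In an alternating formula, the outer boxes are just the top-level ones.

List the outer boxes of $\phi$ as $\Box_{i_1}\theta_1,\dots,\Box_{i_m}\theta_m$. For $I\subseteq\{1,\dots,m\}$, obtain $\phi^I$ by replacing the top-level boxes according to $I$, as before. Obtain $\theta_k^I$ by replacing in the same way those top-level boxes of $\theta_k$ that belong to agent $i_k$. Put
$$\theta^I_{J,i}=\bigwedge\{\theta_k^I:k\in J,\ i_k=i\}.$$
This formula has no top-level box of agent $i$.

**Lemma 7.1.** *On $\mathsf{K45}_n$ models,*
$$[\phi]=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,[\phi^I]\prod_i[\Box_i\theta^I_{J,i}].$$

*Proof.* Fix a world $w$, and let $I^*=\{k:w\models\Box_{i_k}\theta_k\}$. The $i$-successors of $w$ agree with $w$ on every formula $\Box_i\theta$. So if $I$ agrees with $I^*$ on the boxes replaced in $\theta_k$, then $w\models\Box_{i_k}\theta_k^I$ iff $k\in I^*$.

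It follows that $I^*$ solves the equation $I=\{k:w\models\Box_{i_k}\theta_k^I\}$. By induction from the innermost listed boxes outwards, it is the only solution. Hence
$$[\phi]=\sum_I[\phi^I]\prod_{k\in I}[\Box_{i_k}\theta_k^I]\prod_{k\notin I}\big(1-[\Box_{i_k}\theta_k^I]\big),$$
and we multiply out. ∎

For $\mathcal B\subseteq\mathcal A$, define the sets of *alternating types* by
$$U_0^{\mathcal B}=2^Q,\qquad U_{d+1}^{\mathcal B}=2^Q\times\prod_{i\in\mathcal B}2^{U_d^{\mathcal A\setminus\{i\}}}.$$
They are assigned to worlds as in Definition 2.1. A *$\mathcal B$-formula* is one whose top-level boxes all belong to agents in $\mathcal B$.

**Lemma 7.2.** *On $\mathsf{K45}_n$ models, the type in $U_d^{\mathcal B}$ determines all $\mathcal B$-formulas over $Q$ of depth at most $d$, and every member of $U_d^{\mathcal B}$ is realized. Hence the realized $d$-types correspond bijectively to $U_d^{\mathcal A}$.*

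*Proof.* The first assertion follows from Lemma 7.1 by induction on $d$.

For the second, we inductively build a model whose root has no incoming edges, and no outgoing $i$-edges for $i\notin\mathcal B$. For $d=0$, use an isolated world. Given $(x,(X_i)_{i\in\mathcal B})$, take disjoint models for the members of all the $X_i$. Let $C_i$ be the set of roots used for $X_i$; they have no $i$-edges. Add a new root with valuation $x$. Make $C_i$ the set of $i$-successors of the new root and of every member of $C_i$.

This is a $\mathsf{K45}_n$ model. The old roots keep their alternating types, because no path inside an old model returns to its root.

Finally, the $d$-type determines the type in $U_d^{\mathcal A}$, and the first assertion gives the converse. ∎

Define $\mu^{45}$ by (3), using the outer boxes and the formulas $\theta^I_{J,i}$. On alternating formulas, $\mu^{45}=\mu$.

**Theorem 7.1.** *The following hold in $\mathsf{K45}_n$, with $\mu^{45}$ in place of $\mu$.*

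1. *Theorem 3.1 holds with $6s$ in place of $2s$ in its hypothesis.*
2. *The upper bounds of Theorems 4.1 and 4.2 hold. For $n\ge2$, so do the lower bounds of Theorems 4.1 and 4.3.*
3. *For $n=1$, count comparison at unrestricted depth is Turing-complete for $\mathrm{PP}^{\mathrm{PP}}$.*

*Proof.* Count each $\mathcal B$-formula in $U_d^{\mathcal B}$. By Lemmas 7.1 and 7.2, equations (1) and (2) hold with $i$ ranging over $\mathcal B$, and with $\theta^I_{J,i}$ counted in $U_{d-1}^{\mathcal A\setminus\{i\}}$. Three observations let the earlier proofs go through.

- The sets $U_d^{\mathcal A\setminus\{i\}}$ have the same size for all $i$. So at each level of the recursion, counts and proportions differ by a common factor.
- Unused variables remain free in the first component of an alternating type. So counts remain divisible by $2^{|Q\setminus Q_0|}$.
- Passing from $\phi$ to $\neg\theta^I_{J,i}$ removes all $m$ outer boxes and inserts at most $2m$ symbols for constants. Apart from the formula $\neg\top$, the size plus twice the number of boxes therefore never increases. So all formulas in the recursion have size at most $3s$.

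This proves item 1 and the upper bounds.

For $n\ge2$, take a single-agent formula and assign its boxes to agents $1$ and $2$ according to the parity of their nesting depth. The result is alternating and, by (3), has the same value of $\mu$. This transfers the lower bounds.

For $n=1$, every $\theta^I_{J,1}$ is propositional. The proof of Theorem 4.2 then needs only the oracle $A_0$. Formulas of depth one are alternating, so Theorem 4.3 with $\delta=1$ gives hardness. ∎

Call a BPD *alternating* if, for each factor $\Box_iv$, no polynomial reached from $v$ through zero or more decisions has a factor of agent $i$.

**Proposition 7.1.** *In $\mathsf{K45}_n$, every formula $\phi$ has a unique equivalent alternating BPD, computable in time $2^{O(|\phi|)}$. Alternating BPDs satisfy* **CT**, **CC** *and the properties in Proposition 6.1.*

*Proof.* Follow Proposition 5.2, using Lemma 7.1. Every formula met below $\phi$ is determined by two sets $I,J$ of box occurrences of $\phi$. So there are at most $4^{|\phi|}$ of them.

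Since $\mu^{45}=\mu$ on alternating formulas, the two logics agree on their satisfiability, and hence on their equivalence. Uniqueness follows from Proposition 5.1. The constructions of Proposition 6.1 preserve alternation, and the table of Proposition 6.2 gives $\mu^{45}$. ∎

## 8 Conclusions

We have shown that model counting has a place in the compilation map of $\mathsf K_n$ and $\mathsf{K45}_n$. Counts of types stabilize to a single order on formulas. For a fixed number of agents, this order is decidable in polynomial space despite the size of the counts. Restricting the inputs to SDNF, SCNF or CDNF does not make the comparison easier in $\mathsf K_n$. Box polynomial diagrams make it tractable, at the price of forgetting.

For fixed depth $\delta\ge2$, we have not closed the gap between $\mathcal E_{\delta-1}$ and $\mathrm P^{\mathrm C_{\delta+1}\mathrm P}$. Other open directions are the exact complexity of count comparison on PINF, and counting in $\mathsf{S5}_n$, where reflexivity ties the components of a type together.
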